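# Optimal sure independence screening for heteroscedastic nonparametric regression under a single moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how strong a marginal signal must be for sure screening when the only restriction on the noise is a bound on the $q$-th moment of the response, $q>1$. For marginal regression functions of smoothness $s\ge1$ and error probabilities $e^{-t}$, their variance must be of order $(t/n)^{\nu}+(\sqrt t/n)^{4s/(4s+1)}$, with an explicit $\nu=\nu(s,q)<1$. A screening method based on a new test statistic attains this boundary, except for a logarithmic factor in two borderline cases when $t<(\log n)^{5/2}$. For Lipschitz functions and signals of size $n^{-\alpha}$, a finite variance gives every error exponent below $1-4\alpha/3$. The sure screening theorem of Zambom and Akritas gives $(1-2\alpha)/3$ under sub-Gaussian tails. With polynomially many predictors, the Gaussian boundary is attainable if and only if $q>8s/(2s+1)$.

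**Keywords and phrases:** False positive rate, heavy tails, heteroscedasticity, minimax testing, nonparametric regression.

## 1. Introduction

Regression studies in genomics and imaging often record far more predictors than observations. A usual first step is to examine the $d$ predictors one at a time and discard most of them. A predictor lost at this step cannot be recovered later, so it is important to know how weak an effect can be retained.

Fan and Lv (2008) [9] formalized this requirement as the sure screening property. Nonparametric versions were obtained with splines by Fan, Feng and Song (2011) [8] and with distance correlation by Li, Zhong and Zhu (2012) [16]. Zambom and Akritas (2018) [23] treated a heteroscedastic model with an ANOVA-type test statistic (HT-SIS). Their Theorem 2 assumes sub-Gaussian tails, Lipschitz marginal mean and scale functions, and $\operatorname{Var}\{E(Y|X_k)\}\ge cn^{-\alpha}$ for each of the $d_0$ active predictors, with $\alpha<1/2$. It bounds the probability of losing one of them by
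$$O\big(d_0[\exp(-c_1n^{1-2(\gamma+\alpha)})+n\exp(-c_2n^{\gamma})]\big)+\varepsilon .$$
The best choice of $\gamma$ gives the exponent $(1-2\alpha)/3$.

For light-tailed noise, Chang, Tang and Wu (2016) [4] and Klusowski and Tian (2021) [13] allow weaker signals than [8]. Chatterjee, Niu and Bhattacharya (2026) [5] give an exponential error bound for forward selection based on nearest neighbors. The benchmark for optimality comes from Gaussian white noise models, where the squared separation rate for smoothness $s$ is $(\log d)/n+(\sqrt{\log d}/n)^{4s/(4s+1)}$; see Comminges and Dalalyan (2012) [6], Butucea and Stepanova (2017) [3] and, for detection, Kotekal and Gao (2023) [14]. Rank and quantile methods [15], [11] tolerate heavy tails, but do not target the conditional mean. In estimation, Baraud and Maillard (2025) [2] allow heavy tails together with heteroscedasticity, and Li and Neykov (2026) [17] observe that minimax rates can change when a conditional variance bound is replaced by an unconditional one.

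In this paper we find the screening boundary under one unconditional moment bound, with no assumption on the variance function or on the dependence among predictors. The term $(\log d)/n$ of the Gaussian benchmark is replaced by $\{(\log d)/n\}^{\nu}$. To our knowledge this boundary is new, even for testing a single predictor. We keep the model and the signal measure of [23], but use a different statistic.

Section 2 introduces the statistic and Section 3 gives its sure screening property. Section 4 treats the threshold, Section 5 gives the lower bound, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. The model and preliminary results

We observe $n$ independent copies of $(\mathbf X,Y)$, where $\mathbf X=(X_1,\dots,X_d)$ and
$$Y=m(\mathbf X_{I_0})+\sigma(\mathbf X)\epsilon. \tag{1}$$
Here $\epsilon$ is centered and independent of $\mathbf X$, and $I_0$ is the set of the $d_0$ active indices. Our upper bounds do not use the form of the noise in (1). Write $m_k(x)=E(Y|X_k=x)$ and $V_k=\operatorname{Var}\{m_k(X_k)\}$.

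Fix $q\in(1,\infty)$, an integer $\bar s\ge1$ and a number $t$ with $1\le t\le n/100$. Let $N=2^J$ be the largest power of two not exceeding $n/3$, and set
$$\beta=\min\Big\{1,\frac12+\frac1q\Big\},\quad p=\frac1{1-\beta}\in(2,\infty],\quad p'=\frac1\beta,\quad \eta=\frac tN,\quad \tau=\eta^{\beta-1/q}.$$
Note that $\tau\ge\sqrt\eta$, with equality for $q\ge2$.

Take three disjoint subsamples of size $N$. Let $y_-$ and $y_+$ be the $\lceil3t\rceil$-th smallest and largest responses in the first, and put $R=y_+-y_-$. In the other two, replace $Y$ by $W=\max\{y_-,\min(Y,y_+)\}$. For a given $k$, sort the second subsample by $X_k$, breaking ties by index. Denote the resulting responses by $W_1,\dots,W_N$, and let $W(u)=W_{\lceil Nu\rceil}$ for $0<u\le1$.

We form contrasts within cells of consecutive ranks. Let $\Psi_0$ be an orthonormal basis in $L^2[0,1]$ of the polynomials of degree less than $\bar s$ with integral zero. Let $\Psi_1$ be an orthonormal basis of the functions that are polynomials of degree less than $\bar s$ on each half of $[0,1]$ and are orthogonal to all polynomials of degree less than $\bar s$. These are the multiwavelets of Alpert (1993) [1]; for $\bar s=1$ there is only the Haar function. For $\psi\in\Psi_0\cup\Psi_1$ and $h\in\{1,1/2,1/4,\dots\}$, let $[f]_{h,\psi}$ be the vector with coordinates
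$$\int_0^1\psi(v)f((l-1+v)h)\,dv,\qquad l=1,\dots,1/h .$$
For such vectors write $\langle x,z\rangle=h\sum_l x_lz_l$, $\|x\|_u=(h\sum_l|x_l|^u)^{1/u}$ and $\|x\|_\infty=\max_l|x_l|$.

Let $Z=[W(\cdot)]_{h,\psi}$, and let $Z'$ be the same vector computed from the third subsample. With $\phi_b(z)=b\tanh(z/b)$ applied coordinatewise, the utility of $X_k$ is
$$T_k=\max_{h\ge\eta,\ \psi,\ b}\ \frac{\langle\phi_b(Z),Z'\rangle}{\|\phi_b(Z)\|_p},\qquad b\in\{2^jR: j\in\mathbb Z,\ |j|\le2J\}. \tag{2}$$
We take $0/0=0$, and $T_k=0$ if $R=0$. Computing $T_k$ takes $O(n\log n)$ operations.

**Remark 1.** Several ingredients of (2) are known. Winsorizing at order statistics of an independent sample follows Lugosi and Mendelson (2021) [18], and maximizing over resolutions follows Spokoiny (1996) [22]. Lundborg, Kim, Shah and Samworth (2024) [19] learn a direction on one subsample and test it on another. Gutzeit (2019) [10] uses two independent copies of each coefficient to handle unknown variances. Here the bounded transformation and the $p$-norm protect against cells with very large variance.

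For $1\le s\le\bar s$, let $\mathcal H(s,L)$ be the class of functions on $[0,1]$ whose derivatives of orders $0,\dots,j=\lceil s\rceil-1$ are bounded by $L$, with $|g^{(j)}(u)-g^{(j)}(v)|\le L|u-v|^{s-j}$. Call $(h,\psi)$ a *basic pair* if $\psi\in\Psi_1$ or $h=1$. If $g\in\mathcal H(s,L)$ and $\int g=0$, Parseval's identity and Taylor's formula give
$$\int g^2=\sum_{\text{basic pairs}}\|[g]_{h,\psi}\|_2^2,\qquad \|[g]_{h,\psi}\|_\infty\le Lh^s\ \text{ for each basic pair}. \tag{3}$$

## 3. The screening procedure and main results

Consider the following conditions.

**D1:** $E|Y-EY|^q\le\sigma_0^q$.

**D2:** For $k\in I_0$, the distribution function $F_k$ of $X_k$ is continuous and $m_k(X_k)-EY=\sigma_0g_k(F_k(X_k))$, where $g_k\in\mathcal H(s,L)$ and $1\le s\le\bar s$.

Conditions C1–C2 of [23] imply D1 for every $q$. Their conditions C6–C7, read with interval supports and constants uniform in $k$, imply D2 with $s=1$. Unless stated otherwise, positive constants $c,C$ depend only on $(q,s,\bar s,L)$ and may change between appearances.

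For a constant $K\ge1$, the selected set is
$$\hat I=\{k:T_k\ge K\sigma_0\tau\}. \tag{4}$$
Let $I_1=\{k:V_k\le\sigma_0^2\tau^2\}$ be the set of negligible predictors. It includes every predictor whose marginal mean is constant.

**Lemma 1.** *Under D1 there are $K_0,C_0\ge1$, depending only on $(q,\bar s)$, such that for every $k\in I_1$,*
$$P(T_k\ge K_0\sigma_0\tau)\le C_0(\log n)^2e^{-t}.$$

Next we describe when one resolution suffices to retain an active predictor. For $k\in I_0$ and a basic pair with $\theta=[g_k]_{h,\psi}\ne0$, put
$$S=\|\theta\|_2^2,\qquad a=\|\theta\|_\infty,\qquad \mu=S/a^2\in[h,1],\qquad b_0=S\mu^{-1/p}/\tau .$$
Thus $\mu$ is the effective fraction of cells carrying the signal. Let $\bar q=\min(p,q)$ and $w=\min(q,3)$. The pair is called *$\Gamma$-visible* if $h\ge\eta$ and

- (A) $a\mu^\beta\ge\Gamma\tau$;
- (B) either $q\le2$ or $\sqrt{Nh}\,b_0\,\mu^{1/\bar q}\ge\Gamma$;
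- (C) $(Nhb_0)^{w-1}a\mu\ge\Gamma$.

**Lemma 2.** *Assume D1–D2. For every $K\ge1$ there is $\Gamma=\Gamma(K,q,s,\bar s,L)$ such that $P(T_k<K\sigma_0\tau)\le12e^{-t}$ whenever $k\in I_0$ has a $\Gamma$-visible pair.*

Define
$$\Delta_n(t)=\Big(\frac tn\Big)^{\nu}+\Big(\frac{\sqrt t}{n}\Big)^{\frac{4s}{4s+1}},\qquad
\nu=\frac{(2s+1)(\beta-1/q)}{s+\beta}=\begin{cases}\dfrac{(q-1)(2s+1)}{q(s+1)},&q\le2,\\[2mm] \dfrac{q(2s+1)}{q(2s+1)+2},&q\ge2.\end{cases}$$
Let $q_s=8s/(2s+1)$. In the two *borderline cases* $q=q_s$ and $(s,q)=(1,2)$, put $\ell_n(t)=1+t^{-2/5}\log n$. Otherwise put $\ell_n(t)=1$. In all cases $\ell_n(t)\le2$ for $t\ge(\log n)^{5/2}$.

**Lemma 3.** *Under D2, if $k\in I_0$ has no $\Gamma$-visible pair, then $\int g_k^2\le C_\Gamma\,\ell_n(t)\Delta_n(t)$, where $C_\Gamma$ depends only on $(\Gamma,q,s,\bar s,L)$.*

Combining the three lemmas gives the main result.

**Theorem 1.** *Assume D1–D2 and let $K\ge K_0$. There is $C_K=C(K,q,s,\bar s,L)$ such that, if*
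$$\min_{k\in I_0}V_k\ge C_K\,\sigma_0^2\,\ell_n(t)\,\Delta_n(t), \tag{5}$$
*then*
$$P(I_0\subseteq\hat I)\ge1-12d_0e^{-t},\qquad P(\hat I\cap I_1\neq\emptyset)\le C_0\,d(\log n)^2e^{-t}.$$

For comparison with [23], take $t=n^\gamma$. Then $\Delta_n(t)=o(n^{-\alpha})$ for all $\gamma$ in the range below.

**Corollary 1.** *Assume D1–D2 with fixed parameters, and $\min_{k\in I_0}V_k\ge cn^{-\alpha}$ for some fixed $c>0$ and $\alpha\ge0$. If $t=n^\gamma$ and*
$$0<\gamma<\gamma^*:=\min\Big\{1-\frac\alpha\nu,\ 2-\frac{(4s+1)\alpha}{2s}\Big\},$$
*then $P(I_0\subseteq\hat I)\ge1-12d_0\exp(-n^\gamma)$ for large $n$. If also $\log d=o(n^\gamma)$, then $P(I_0\subseteq\hat I\subseteq I_1^c)\to1$.*

Table 1 lists the Lipschitz case. A moment of order $3/2$ already triples the exponent of [23], and the additive $\varepsilon$ disappears. The last row applies under the assumptions of [23].

**Table 1.** *Signal range and supremum of the error exponents for $s=1$.*

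| Result | Tail condition | Signal range | Exponent |
|---|---|---|---|
| [23], Theorem 2 | sub-Gaussian | $\alpha<1/2$ | $(1-2\alpha)/3$ |
| Corollary 1 | $q=3/2$ | $\alpha<1/2$ | $1-2\alpha$ |
| Corollary 1 | $q=2$ | $\alpha<3/4$ | $1-4\alpha/3$ |
| Corollary 1 | $q=8/3$ | $\alpha<4/5$ | $1-5\alpha/4$ |
| Corollary 1 | all moments | $\alpha<4/5$ | $\min(1-\alpha,\,2-5\alpha/2)$ |

## 4. The choice of the threshold parameter

The parameter $t$ can be chosen from the number $r$ of false positives one is prepared to accept.

**Theorem 2.** *Assume D1, $K\ge K_0$ and $t\ge\log\{C_0d(\log n)^2/r\}$. Then $E|\hat I|\le r+\sum_kV_k/(\sigma_0\tau)^2$. If $I_0^c\subseteq I_1$, then*
$$E\Big(\frac{|\hat I\cap I_0^c|}{|I_0^c|}\Big)\le\frac rd .$$

Theorem 3 of [23], whose proof treats inactive predictors as having constant marginal means, gives $r/d+O(n^{-3/10})$. Its remainder dominates $r/d$ when $r$ is fixed and $d\ge n$.

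Rule (4) uses $\sigma_0$ and $q$. Neither is needed if one prescribes the length of the list instead. For $j=0,\dots,J$, compute (2) with $p$ replaced by $p_j=2J/j$, where $p_0=\infty$, and keep the $D$ predictors of largest utility. Let $\tilde I$ be the union of these lists, so that $|\tilde I|\le D\log_2n$.

**Theorem 3.** *Assume D1–D2, condition (5) with $K=2K_0$, and $D\ge|I_1^c|$. Then*
$$P(I_0\subseteq\tilde I)\ge1-Cd(\log n)^2e^{-t}.$$

When $n\le d\le e^{n/300}$, the choice $t=3\log d$ gives failure probability $O(1/d)$ without using $q$, $\sigma_0$, $s$ or $L$.

## 5. Optimality of the signal condition

Let $\mathcal M(\Delta)$ consist of the laws (1) that have uniform marginal predictors, $\operatorname{Var}(\epsilon)=1$ and $d_0\le1$, satisfy D1–D2, and have $V_k\ge\sigma_0^2\Delta$ for $k\in I_0$ and $V_k=0$ for $k\notin I_0$.

**Theorem 4.** *There is $c=c(q,s,L)>0$ with the following property. Let $d\ge2$, $\pi_0,\pi_1\in(0,1/4]$ and $t=\log\{1/(\pi_0\pi_1)\}\le n/100$. No selection rule $\hat I$, marginal or not, satisfies*
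$$E|\hat I\cap I_0^c|\le\pi_0|I_0^c|\qquad\text{and}\qquad P(I_0\not\subseteq\hat I)\le\pi_1$$
*for all laws in $\mathcal M(c\Delta_n(t))$.*

In particular, the exponent $\gamma^*$ of Corollary 1 cannot be increased.

More generally, let $d\ge n\ge100$, $1\le r\le\sqrt d$ and $t_*=\log(d/\pi_1)\le cn$. Apply Theorems 1–2 with $t=Ct_*$ and Theorem 4 with $\pi_0=r/d$. The smallest signal that permits false positive rate $r/d$ and miss probability $\pi_1$ then lies between
$$c\,\sigma_0^2\Delta_n(t_*)\qquad\text{and}\qquad C\,\sigma_0^2\,\ell_n(t_*)\Delta_n(t_*).$$
These bounds have the same order outside the borderline cases, and in all cases once $\log d\ge(\log n)^{5/2}$.

**Remark 2.** We have $\nu>4s/(4s+1)$ exactly when $q>q_s$. For $d\ge n$ and $\log d=n^{o(1)}$, the Gaussian benchmark is therefore attainable if and only if $q>q_s$. For Lipschitz functions this means more than $8/3$ moments.

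## 6. Discussion

Under an unconditional moment bound, the noise may concentrate on the short interval where a predictor acts. This produces the first term of $\Delta_n(t)$. The second term comes from the classical difficulty of an oscillating signal.

Some questions remain. We have not removed the factor $\ell_n(t)$ in the borderline cases for $t<(\log n)^{5/2}$, and we do not treat $s<1$. The lower bound for the first term uses dependent predictors, so independence might permit a smaller boundary. The constants have not been optimized and no numerical study is reported. Like any marginal method, the procedure can miss predictors that act only jointly.

## Appendix

The statistic is invariant under shifts of $Y$ and equivariant under positive scaling, so we take $EY=0$ and $\sigma_0=1$. Put $M=\eta^{-1/q}$, so that $\eta^\beta M=\tau$.

For fixed $k$, let $P_*$ and $E_*$ denote conditioning on the first subsample and on the values of $X_k$ in the other two. Under $P_*$ the sorted responses are independent. For $h\ge\eta$,
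$$Z_l=\frac1{Nh}\sum_{i\in\text{cell }l}\psi_iW_i,\qquad|\psi_i|\le C,$$
where the cells are disjoint blocks of $Nh$ ranks and the $\psi_i$ are deterministic. Write $\xi=Z-E_*Z$.

We use three standard inequalities.

(i) If $\zeta_1,\dots,\zeta_N$ are i.i.d. in $[0,B]$, then $P(N^{-1}\sum\zeta_i\ge2E\zeta_1+B\eta)\le e^{-t}$. This follows from $Ee^{\zeta_1/B}\le\exp(2E\zeta_1/B)$.

(ii) An empirical distribution function from $N$ observations satisfies $P(\sup|\hat F-F|>\sqrt\eta)\le2e^{-2t}\le e^{-t}$; see [20].

(iii) Talagrand's inequality ([21], Theorem 4). Let $U=\sup_f|\sum_i\{f(\zeta_i)-Ef(\zeta_i)\}|$, where the $\zeta_i$ are independent and $f$ ranges over a countable class with $|f|\le B$ and $\sum_i\operatorname{Var}f(\zeta_i)\le v$. Then $P\{U>2EU+C(\sqrt{vt}+Bt)\}\le e^{-t}$ for an absolute constant $C$.

### A.1. Auxiliary lemmas

**Lemma 4.** *Assume D1. Let either $k\in I_1$ and $\theta=0$, or $k\in I_0$ and $\theta=[g_k]_{h,\psi}$ with D2 in force. With probability at least $1-9e^{-t}$, for both the second and third subsamples and all $(h,\psi)$,*
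$$|y_\pm|\le M,\qquad \frac1N\sum_iE_*|W_i|^q\le35,\qquad\|E_*Z-\theta\|_{p'}\le C\tau. \tag{6}$$
*In the first case $C$ depends only on $(q,\bar s)$.*

*Proof.* Since $P(|Y|>M)\le\eta$, (i) shows that, outside probability $e^{-t}$, fewer than $3t$ responses of the first subsample exceed $M$ in absolute value. Then $|y_\pm|\le M$.

Choose $y^*$ with $P(Y>y^*)\le8\eta\le P(Y\ge y^*)$. The probability that fewer than $3t$ of these responses are at least $y^*$ is at most $\exp\{3t-8t(1-e^{-1})\}\le e^{-t}$. Outside this event $y_+\ge y^*$. The lower tail is treated in the same way.

Fix a first subsample with these three properties. For a new observation $P(W\ne Y)\le16\eta$. Hence $E|W|^q\le17$, and Hölder's inequality gives
$$(E|W-Y|^{p'})^{1/p'}\le(16\eta)^{\beta-1/q}+M(16\eta)^\beta\le32\tau. \tag{7}$$
Applying (i) to $E(|W|^q|X_k)\le M^q$ gives the second claim of (6).

Let $\bar m(x)=E(W|X_k=x)$. By Jensen's inequality, (7) also bounds the $L^{p'}$ norm of $(\bar m-m_k)(X_k)$. If $k\in I_1$, then $E|\bar m(X_k)|^{p'}\le(33\tau)^{p'}$, because $p'\le2$. Applying (i) to $|\bar m(X_k)|^{p'}\le M^{p'}$ gives $\|E_*W(\cdot)\|_{L^{p'}}\le C\tau$.

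If $k\in I_0$, apply (i) instead to $|(\bar m-m_k)(X_k)|^{p'}\le(M+L)^{p'}$. On the event given by (ii), the order statistics $U_{(i)}$ of the values $F_k(X_k)$ satisfy $|U_{(\lceil Nu\rceil)}-u|\le2\sqrt\eta\le2\tau$ for all $u$. Since $g_k$ is $L$-Lipschitz, $\|E_*W(\cdot)-g_k\|_{L^{p'}}\le C\tau$.

In both cases the last claim follows from $\|[f]_{h,\psi}\|_{p'}\le\sup|\psi|\,\|f\|_{L^{p'}}$. At most three events, each of probability at most $e^{-t}$, were excluded for each subsample. □

In the next two lemmas we assume (6) and $h\ge\eta$.

**Lemma 5.** *(a) For a fixed vector $x$ and a 1-Lipschitz function $f$,*
$$P_*\{\langle x,f(Z)-E_*f(Z)\rangle>C\tau\|x\|_p\}\le e^{-t},$$
*where $C$ depends only on $(q,\bar s)$.*

*(b) If $q>2$, then*
$$E_*\|\xi\|_q^q\le C(Nh)^{-q/2}. \tag{8}$$
*Moreover, with $P_*$-probability at least $1-e^{-t}$ we can write $Z=\theta+z_1+z_2$ with $\|z_1\|_q\le C(Nh)^{-1/2}$ and $\|z_2\|_{p'}\le C\tau$.*

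*Proof.* Let $\|x\|_p\le1/\tau$. Write $\langle x,Z\rangle=\sum_i\zeta_i$, where $\zeta_i=x_l\psi_iW_i/N$ for $i$ in cell $l$. We claim that
$$|\zeta_i|\le C/t,\qquad\sum_iE_*\zeta_i^2\le C/t. \tag{9}$$
The first bound follows from $\|x\|_\infty\le\eta^{-1/p}/\tau$ and $\eta^{-1/p}M/N=\tau/t$. For $q\ge2$, Hölder's inequality with $2/p+2/q=1$ bounds the sum by $C/(N\tau^2)=C/t$. For $q<2$ we have $p=\infty$ and $W_i^2\le M^{2-q}|W_i|^q$, so the sum is at most $CM^{2-q}/(N\tau^2)=C/t$.

(a) By homogeneity take $\|x\|_p=1/\tau$. Let tildes denote conditionally independent copies. By Jensen's inequality and symmetry, for real $u$,
$$E_*e^{u\{f(Z_l)-E_*f(Z_l)\}}\le E_*\cosh[u\{f(Z_l)-f(\tilde Z_l)\}]\le E_*\cosh\{u(Z_l-\tilde Z_l)\}=E_*e^{u(Z_l-\tilde Z_l)}.$$
Multiplying over the cells and using (9),
$$E_*e^{t\langle x,f(Z)-E_*f(Z)\rangle}\le\prod_iE_*\cosh\{t(\zeta_i-\tilde\zeta_i)\}\le\exp\Big(Ct^2\sum_iE_*\zeta_i^2\Big)\le e^{Ct}.$$
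Markov's inequality proves (a).

(b) The Marcinkiewicz–Zygmund and Jensen inequalities give $E_*|\xi_l|^q\le C(Nh)^{-q/2-1}\sum_{i\in\text{cell }l}E_*|W_i|^q$, which implies (8). Consider the norm
$$\mathcal N(z)=\min_{z=z_1+z_2}\{\sqrt{Nh}\,\|z_1\|_q+\|z_2\|_{p'}/\tau\}.$$
By (8), $E_*\mathcal N(\xi)\le C$. Also, $\mathcal N(\xi)$ is the supremum of $|\langle x,\xi\rangle|$ over a countable dense subset of the dual unit ball. Every $x$ in that ball has $\|x\|_p\le1/\tau$, since $\mathcal N(z)\le\|z\|_{p'}/\tau$. By (9) and (iii), $\mathcal N(\xi)\le C$ outside probability $e^{-t}$. Adding $E_*Z-\theta$ to the second component of $\xi$ completes the proof. □

**Lemma 6.** *If $b\ge a$, then*
$$\langle\theta,E_*\phi_b(Z)\rangle\ge cS-C\tau\|\theta\|_p-Ca(Nhb)^{1-w}-Ca^2(Nhb^2)^{-\bar q/2}\mathbb 1(q>2).$$

*Proof.* Since $\phi_b$ is 1-Lipschitz, (6) shows that replacing $Z$ by $\theta+\xi$ changes the left side by at most $C\tau\|\theta\|_p$.

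Write $\xi_l=\sum_{i\in\text{cell }l}\chi_i$ with $\chi_i=\psi_i(W_i-E_*W_i)/(Nh)$. By (6), $h\sum_{i\le N}E_*|\chi_i|^w\le C(Nh)^{1-w}$. We have $|\phi_b^{(j)}|\le Cb^{1-j}$ for $j=1,2,3$. Thus the Taylor remainder of $\phi_b$ at an increment $y$ is at most $Cb^{1-w}|y|^w$, if we expand to first order for $q\le2$ and to second order for $q>2$.

Following Lindeberg's method, replace the $\chi_i$ one at a time. For $q\le2$ replace them by zero. For $q>2$ replace them by independent centered normal variables with the same variances, whose $w$-th absolute moments are at most $CE_*|\chi_i|^w$. The Taylor polynomials have equal expectations at each step, so
$$\|E_*\phi_b(\theta+\xi)-H\|_1\le C(Nhb)^{1-w},\qquad H_l=E\phi_b(\theta_l+\varsigma_lG).$$
Here the last expectation is over $G\sim N(0,1)$, with $\varsigma_l=0$ for $q\le2$ and $\varsigma_l^2=E_*\xi_l^2$ for $q>2$. The replacement costs at most $Ca(Nhb)^{1-w}$ in the inner product with $\theta$.

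The function $z\mapsto E\phi_b(z+\varsigma_lG)$ is odd and increasing, so $\theta_lH_l\ge0$. If $\varsigma_l\le b$, its derivative on $[-b,b]$ is at least $P(|G|\le1)/\cosh^2(2)$, so $\theta_lH_l\ge c\theta_l^2$. For $q>2$, (8) gives $\|\varsigma\|_{\bar q}\le C(Nh)^{-1/2}$. Hence the fraction of cells with $\varsigma_l>b$ is at most $C(Nhb^2)^{-\bar q/2}$, and they contribute at most $a^2$ times this fraction to $S$. □

### A.2. Proofs of lemmas and theorems

**Proof of Lemma 1**

Work on the event (6) with $\theta=0$, and condition also on the second subsample. Apply Lemma 5(a) to $Z'$, with $f$ the identity and $x=\phi_b(Z)$. Since $\langle x,E_*Z'\rangle\le C\tau\|x\|_p$, each ratio in (2) exceeds $C\tau$ with probability at most $e^{-t}$. There are at most $(J+1)(2\bar s-1)(4J+1)$ ratios, and a union bound finishes the proof. □

**Proof of Lemma 2**

Work on the event (6) with a $\Gamma$-visible pair. We choose a small $\delta\le1/(2L^2)$ first and a large $\Gamma\ge\max(1,1/\delta)$ afterwards. The constants $c,C$ depend on neither. By (A), $b_0/a=a\mu^\beta/\tau\ge\Gamma$. By interpolation $\|\theta\|_p\le a\mu^{1/p}$, and therefore
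$$\tau\|\theta\|_p\le Sa/b_0\le S/\Gamma. \tag{10}$$

*Choice of $b$.* Since $\int\psi=0$, we have $|Z_l|\le R$, so $\|\theta\|_{p'}\le R+C\tau$. Together with $S\le\|\theta\|_p\|\theta\|_{p'}$ and (10), this gives $R\ge(\Gamma-C)\tau$. For large $\Gamma$ it follows that $N^{-1/2}\le R\le2M\le2N$. Further, $\delta b_0\ge a\ge\tau\ge N^{-1/2}$. Since $S\le L^2$ and $\mu\ge1/N$, we also have $2\delta b_0\le2\delta L^2N\le N$. Thus $[\delta b_0,2\delta b_0]\subseteq[RN^{-2},RN^2]$, and the grid in (2) contains some $b\in[\delta b_0,2\delta b_0]$.

This $b$ is nonrandom under $P_*$, and $b\ge a$. Conditions (B) and (C) give
$$(Nhb^2)^{-\bar q/2}\le(\delta\Gamma)^{-\bar q}\mu\quad(q>2),\qquad a(Nhb)^{1-w}\le\delta^{1-w}S/\Gamma. \tag{11}$$

*The inner product.* Put $\lambda=\phi_b(Z)$. By Lemma 6, Lemma 5(a) with $x=-\theta$, (10) and (11), for large $\Gamma$ we have
$$\langle\theta,\lambda\rangle\ge cS \tag{12}$$
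outside probability $e^{-t}$.

*The norm.* If $q\le2$, then $p=\infty$ and $\|\lambda\|_p\le b=b\mu^{1/p}$. If $q>2$, then outside probability $e^{-t}$ Lemma 5(b) gives, coordinatewise,
$$|\lambda|\le|\theta|+\min(|z_1|,b)+\min(|z_2|,b).$$
By (11), and since $\tau/b\le\tau/a\le\mu^\beta$,
$$\|\min(|z_1|,b)\|_p^p\le b^{p-\bar q}\|z_1\|_{\bar q}^{\bar q}\le Cb^p\mu,\qquad
\|\min(|z_2|,b)\|_p^p\le Cb^p(\tau/b)^{p'}\le Cb^p\mu .$$
In both cases
$$\|\lambda\|_p\le Cb\mu^{1/p}\le C\delta S/\tau. \tag{13}$$

*Conclusion.* Condition also on the second subsample. By (6) and Lemma 5(a) for $Z'$, we have $\langle\lambda,Z'\rangle\ge\langle\lambda,\theta\rangle-C\tau\|\lambda\|_p$ outside probability $e^{-t}$. With (12) and (13), this yields $T_k\ge(c/\delta-C)\tau$, which is at least $K\tau$ for small $\delta$. The excluded probability is at most $(9+3)e^{-t}$. □

**Proof of Lemma 3**

Constants may now depend on $\Gamma$. Put $\kappa=\sqrt t/N$ and $\Delta=\eta^\nu+\kappa^{4s/(4s+1)}$, so that $\Delta\le C\Delta_n(t)$. We bound the sum of $S$ over the basic pairs in (3).

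Pairs with $h^{2s}<\Delta$ contribute at most $C\Delta$. The remaining pairs have $h\ge\Delta\ge\eta$, because $\nu<1$, and there are at most $C\log(4/\Delta)\le C\log n$ of them. Each one with $S>0$ violates (A), (B) or (C). We shall use
$$\mu\ge h,\qquad\mu\ge cSh^{-2s}. \tag{14}$$
Let $h_0=\tau^{1/(s+\beta)}$ and $x=h/h_0$, and note that $h_0^{2s+1}=\eta^\nu$. Consider a bound of the form
$$S\le C\eta^\nu\min\{x^{1-2\beta},\ t^{-e_1}x^{e_2}\},\qquad e_1,e_2\ge0. \tag{15}$$
If $e_2>0$, it sums over dyadic $h$ to at most $C\eta^\nu$, since $\beta>1/2$. If $e_2=0$, its sum over the remaining pairs is at most $C\eta^\nu t^{-e_1}\log n$.

*Pairs violating (A).* Here $S\mu^{2\beta-1}\le C\tau^2$. The two inequalities in (14) give (15) with $e_1=0$ and $e_2=s(2\beta-1)/\beta>0$.

*Pairs violating (B).* Here $q>2$ and $S\mu^\varrho\le C\kappa h^{-1/2}$, where $\varrho=1/\bar q-1/p=\max(0,2/q-1/2)$. By (14),
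$$S\le C\kappa h^{-1/2-\varrho},\qquad S^{1+\varrho}\le C\kappa h^{2s\varrho-1/2}. \tag{16}$$
If $q>q_s$, then $2s\varrho<1/2$. With $h_1=\kappa^{2/(4s+1)}$, the second bound reads $S\le Ch_1^{2s}(h/h_1)^{(2s\varrho-1/2)/(1+\varrho)}$. All remaining pairs have $h\ge h_1$, so the sum is at most $Ch_1^{2s}\le C\Delta$.

If $q\le q_s$, then $\varrho=2\beta-3/2$ and $\kappa=t^{-1/2}h_0^{2s+2\beta}$. Thus (16) gives (15) with $e_1=1/(2+2\varrho)$ and $e_2=(2s\varrho-1/2)/(1+\varrho)$. We have $e_2=0$ only for $q=q_s$. In that case $\varrho=1/(4s)\le1/4$, so $e_1\ge2/5$.

*Pairs violating (C).* Since $b_0\ge S/\tau$ and $a\mu=S/a$,
$$S^w\le Ca\,h^{1-w}(\tau/N)^{w-1}. \tag{17}$$
If $q\le2$, then $w=q$, $\beta=1$ and $(\tau/N)^{q-1}=t^{1-q}\tau^{2q-1}$. Substituting $a\le\sqrt{S/h}$ and $a\le Lh^s$ in turn gives (15) with $e_1=1-1/q$ and $e_2=(s+1-q)/q$. We have $e_2=0$ only for $(s,q)=(1,2)$, and then $e_1=1/2$.

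Now let $q>2$. The inequalities $a^2h\le S\le a^2$ and $a\le Lh^s$ imply
$$a\le CS^{s/(2s+1)},\qquad a/h\le Ca^{1-1/s}\le CS^{(s-1)/(2s+1)},\qquad h\ge h^s\ge c\sqrt S .$$
Also $\tau/N\le\kappa^{3/2}$. Writing $ah^{1-w}=(a/h)h^{2-w}$ in (17), we obtain
$$S^{\frac32(w-1)+\frac3{2(2s+1)}}\le C\kappa^{\frac32(w-1)},\qquad\text{that is,}\qquad S\le C\kappa^\omega,\quad\frac1\omega=1+\frac1{(w-1)(2s+1)} .$$
If $q\le3$, then $w-1>q/2$, so $1/\omega<1+2/\{q(2s+1)\}=1/\nu$. If $q>3$, then $1/\omega<1+1/(4s)$. Hence $\omega>\nu_*:=\min\{\nu,4s/(4s+1)\}$. Since $\kappa\le\eta$, we have $\kappa^{\nu_*}\le\Delta\le2$. These pairs therefore contribute at most $C\Delta^{\omega/\nu_*}\log(4/\Delta)\le C\Delta$.

Adding the contributions gives $\int g_k^2\le C\ell_n(t)\Delta$. □

**Proof of Theorem 1**

Take $\Gamma$ from Lemma 2 and $C_K>C_\Gamma$. Since $V_k=\int g_k^2$, Lemma 3 and (5) show that every $k\in I_0$ has a $\Gamma$-visible pair. The two claims follow from Lemmas 2 and 1 by union bounds. □

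**Proof of Theorem 2**

By Lemma 1, each $k\in I_1$ is selected with probability at most $r/d$. Both claims follow, since $|I_1^c|\le\sum_kV_k/\tau^2$. □

**Proof of Theorem 3**

Choose $j$ with $|1/p_j-1/p|\le1/(2J)$. In dimension at most $N$, the normalized $p_j$- and $p$-norms differ by a factor of at most $N^{1/(2J)}=\sqrt2$. By Theorem 1 and Lemma 1, with the stated probability $T_k\ge2K_0\tau$ on $I_0$ and $T_k<K_0\tau$ on $I_1$. In the $j$-th ranking, every active predictor then lies strictly above every member of $I_1$. It is therefore among the first $|I_1^c|\le D$. □

**Proof of Theorem 4**

Suppose such a rule exists. Let $\mathcal D(Q,Q')=KL(Q\|Q')+KL(Q'\|Q)$. If an event has probability $x\ge1-\pi_1$ under $Q$ and $y\le\pi_0$ under $Q'$, the data processing inequality gives
$$\mathcal D(Q,Q')\ge(x-y)\log\frac{x(1-y)}{y(1-x)}\ge\frac12\log\frac9{16\pi_0\pi_1}\ge\frac t4 . \tag{18}$$
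It suffices to contradict (18) separately for each of the two terms of $\Delta_n(t)$.

Fix a nonzero $C^\infty$ function $\varphi$ supported in $(0,1)$, with $\int\varphi=0$. Scale it so that $|\varphi|\le1/2$ and all sums $\sum_l\zeta_lh^s\varphi(u/h-l+1)$, with $|\zeta_l|\le1$ and $0<h\le1$, belong to $\mathcal H(s,L)$. Let $\delta\in(0,1)$ be a small constant and $c_q=(E|G|^q)^{-1/q}/2$, where $G\sim N(0,1)$.

*The first term.* Let $h=(t/n)^{\nu/(2s+1)}$ and $g(u)=\delta h^s\varphi(u/h)$. Let $\mathbf X$ be uniform on $[0,h]^d$ with probability $h$, and uniform on $(h,1]^d$ otherwise. Its marginals are uniform. We construct laws $P_k$ with $E(Y|\mathbf X)=g(X_k)$. Under $P_k$ we then have $V_k=c\delta^2(t/n)^\nu$, and $V_j=0$ for $j\ne k$ because $\int_0^hg=0$.

For $q\ge2$, take
$$Y=g(X_k)+c_qh^{-1/q}\mathbb 1(X_k\le h)\,G.$$
D1 holds by Minkowski's inequality. The indicator does not depend on $k$, so
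$$\mathcal D(P_k^n,P_1^n)\le C\delta^2nh^{2s+1+2/q}=C\delta^2t .$$

For $q<2$ we use rare large values, as in the lower bounds for mean estimation of [7]. Put $a=\delta h^s$ and $\pi=\delta t/(nh)\le1$. Let $B\sim\text{Bernoulli}(\pi)$ and a standard exponential variable $\mathcal E$ be independent of each other and of $\mathbf X$, and take
$$Y=\mathbb 1(X_k\le h)\big[\{a+g(X_k)\}B\mathcal E/\pi-a\big].$$
This is model (1) with $\epsilon$ proportional to $B\mathcal E-\pi$. We have $E|Y|^q\le Cha^q\pi^{1-q}=C\delta$, so D1 holds for small $\delta$. Given $\mathbf X\in[0,h]^d$, the laws of $Y+a$ under $P_k$ and $P_1$ have the same atom $1-\pi$ at zero. Their remaining parts are exponential, with means in $[a/(2\pi),3a/(2\pi)]$. Outside the cube $Y=0$. Hence $\mathcal D(P_k^n,P_1^n)\le Cnh\pi=C\delta t$.

In either case, some $k\ne1$ is selected with probability at most $\pi_0$ under $P_1$. The same $k$ is selected with probability at least $1-\pi_1$ under $P_k$. This contradicts (18) for small $\delta$.

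*The second term.* We use Ingster's random sign construction [12]. Let $1/h=\lceil(n^2/t)^{1/(4s+1)}\rceil$ and $f_l(u)=\delta h^s\varphi(u/h-l+1)$, and let $\mathbf X$ be uniform on $[0,1]^d$. Let $Q'$ be the law of the sample when $Y=c_qG$, and choose $k$ with $Q'(k\in\hat I)\le\pi_0$. Let $Q$ be the average, over $\zeta\in\{-1,1\}^{1/h}$, of the laws of the sample when
$$Y=\sum_l\zeta_lf_l(X_k)+c_qG .$$
Each of these laws satisfies D1–D2 with $V_k\ge c\delta^2(\sqrt t/n)^{4s/(4s+1)}$, so $Q(k\in\hat I)\ge1-\pi_1$.

Write $X_{ki}$ for the $i$-th observation of $X_k$. Put $v_l=c_q^{-2}\sum_if_l(X_{ki})^2$ and $A_l=c_q^{-2}\sum_if_l(X_{ki})Y_i$. Then $dQ/dQ'=\prod_le^{-v_l/2}\cosh A_l$. Given the design, $A_l$ is $N(0,v_l)$ under $Q'$ and an equal mixture of $N(\pm v_l,v_l)$ under $Q$. Since $(\log\cosh)''\le1$ and $\tanh$ is odd,
$$\mathcal D(Q,Q')=\sum_lE\{\log\cosh(v_l+\sqrt{v_l}G)-\log\cosh(\sqrt{v_l}G)\}\le\frac12\sum_lEv_l^2 .$$
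Each cell count is binomial with mean $nh\ge1/2$. The right side is therefore at most $C\delta^4n^2h^{4s+1}\le C\delta^4t$, which contradicts (18) for small $\delta$. □
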